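# Calibrating One Top Quantile with a Monotone Reward Takes $\Theta(\varepsilon^{-4/3})$ Reference Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Range-Calibrated GFlowNets use $m$ reference scores to build a reward whose target places a requested mass $\alpha$ on the best $q$-fraction of a finite space. The known guarantee requires $m$ of order $1/(q\varepsilon^2)$ for error $\varepsilon$. We show that this order can be improved, and we determine by how much. Assume that uniform samples are available, that the top set consists of whole score groups, and that $\alpha$ is bounded away from $q$ and from $1$. For small $\varepsilon$ and $\delta$, a rank reward with three levels attains error $\varepsilon$ with probability $1-\delta$ from $O(q^{-1}\varepsilon^{-4/3}\log(1/\delta))$ samples. In the worst case over finite spaces, no procedure that returns a nondecreasing function of the score does better, even with adaptive queries and access to numerical scores. With $n=mq(1-q)\to\infty$, the minimax mean-square error of such procedures is asymptotic to $2[\alpha(1-\alpha)(\alpha-q)]^2\,n^{-3/2}\sqrt{\log n}$. The gain is specific to a single request, since two separated quantiles of comparable size force order $\varepsilon^{-2}$. All results concern the frozen target and exclude policy-fitting error.

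## 1 Introduction

A Generative Flow Network (GFlowNet) is trained to sample objects in proportion to a positive reward (Bengio et al., 2021). Anonymous (2026) propose Range-Calibrated GFlowNets (RC-GFN), which let a user ask that the best $q$-fraction of objects receive mass $\alpha$. RC-GFN ranks each object against $m$ frozen reference draws and applies exponential weights with rate $\lambda$, where $\lambda$ solves

$$H_\lambda(q):=\frac{1-e^{-\lambda q}}{1-e^{-\lambda}}=\alpha .$$

For uniform draws and distinct scores, their Proposition A.6 bounds the root-mean-square error of the resulting mass by $\frac12\sqrt{\lambda/m}$. For small $q$ and fixed $\alpha$, $\lambda$ is of order $1/q$, so the guarantee requires $m$ of order $1/(q\varepsilon^2)$. This leaves two questions.

**Question 1. Is the root-$m$ rate inherent in the request?** An empirical quantile misses the boundary of the top set at rate $m^{-1/2}$, so one might expect every reward to inherit that error. The user, however, asks only for a mass. A reward could deliver it without locating the boundary.

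**Question 2. What does a graded reward cost?** Exponential weights prescribe the mass of every top set at once. This may be more expensive than prescribing one.

We answer both questions with a reward that has two steps, one on each side of the unknown boundary. The step heights are in the ratio $\alpha:(1-\alpha)$. If sampling noise moves both steps by the same amount, the weight gained or lost is divided between the top set and its complement in exactly the requested proportion. Only the distance between the steps affects the error, and this distance is far more stable than either location.

Our contributions are as follows. They assume that $\alpha$ is bounded away from $q$ and $1$. The lower bounds are worst-case over finite spaces and apply to rewards that are nondecreasing in the score.

- We construct a rank reward with error at most $3(\log(4/\delta)/n)^{3/4}$ at confidence $1-\delta$, where $n=mq(1-q)\ge36\log(4/\delta)$. The bound holds for every space size and allows ties that do not cross the boundary of the top set.
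- We prove a matching lower bound on the number of score evaluations, jointly in $q$ and in small $\varepsilon$ and $\delta$. It covers adaptive and randomized procedures.
- We determine the minimax mean-square error as $n\to\infty$, including its logarithmic factor and its constant.
- We show that the calibrated exponential reward has worst-case root-mean-square error at least of order $n^{-1/2}$. Every monotone reward needs order $\varepsilon^{-2}$ evaluations to serve two separated quantiles of comparable size.

## 2 Related Work

### 2.1 Rank rewards and calibration

The closest work is Anonymous (2026), from which we take the calibration goal and the frozen reference. Exponential rank weights also occur in evolutionary selection (Blickle & Thiele, 1996). In language-model alignment, Balashankar et al. (2024) and Matrenok et al. (2025) transform rewards through reference quantiles. Sarkar & Baichoo (2026) quantify the minimax cost of unknown percentiles for a different task, the estimation of best-of-$k$ accuracy curves.

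Smith et al. (2026) calibrate generative models to expectation constraints, using an exponential tilt estimated at the parametric rate. Their constrained statistic is observed and its base mean is unknown. Here the base mass $q$ is known, while membership in the top set is unobserved. We know of no earlier guarantee for this problem that is faster than $m^{-1/2}$.

### 2.2 Order statistics and lower-bound methods

The mass between two order statistics has a distribution-free law (Wilks, 1941). The exponent $3/4$ arises here for the same reason as in the Bahadur–Kiefer remainder (Bahadur, 1966; Kiefer, 1967): a window containing about $\sqrt n$ points fluctuates by about $n^{1/4}$ points. Cancelling the first-order effect of a nuisance estimate is the idea behind Neyman orthogonality (Chernozhukov et al., 2018). We treat ties with the distributional transform (Rüschendorf, 2009).

Ramsey's theorem is an established way to reduce value-based algorithms to comparison-based ones (Moran et al., 1985; Correa et al., 2019; Diakonikolas et al., 2023). We adapt it to procedures that output an entire reward function with no bound on its range.

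## 3 Three-Level Calibration

### 3.1 Preliminaries

An *instance* is a finite set $\mathcal X$ of size $N$ with a score $R:\mathcal X\to\mathbb R$. A *request* is a pair $(q,\alpha)$ with $q$ rational and $0<q<\alpha<1$. The instance *admits* $q$ if some set $T_q=\{x:R(x)\ge t\}$ has exactly $qN$ elements.

A *procedure with budget $m$* knows $\mathcal X$ and the request. It may randomize, and it evaluates $R$ at up to $m$ adaptively chosen objects. It returns a nondecreasing function $W:\mathbb R\to(0,\infty)$. Its target and error are

$$p_W(x)=\frac{W(R(x))}{\sum_y W(R(y))},\qquad \Delta=p_W(T_q)-\alpha. \tag{1}$$

This class contains RC-GFN. It also contains $e^{\beta R}$ with $\beta\ge0$ tuned on the evaluated scores.

A request has *margin* $\kappa>0$ if $q+\kappa\le\alpha\le1-\kappa$. Throughout, write

$$n=mq(1-q),\qquad \Gamma=\alpha(1-\alpha)(\alpha-q).$$

The positive constants $c,C$ and all asymptotic notation depend only on $\kappa$. In particular, the results are uniform as $q\to0$.

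### 3.2 Rank weights

Fix weights $w_0\ge\dots\ge w_m>0$. Draw $Y_1,\dots,Y_m$ independently and uniformly from $\mathcal X$, together with independent uniform variables $\nu_1,\dots,\nu_m$ on $(0,1)$. Define

$$J(t,v)=\#\{i:R(Y_i)>t\}+\#\{i:R(Y_i)=t,\ \nu_i<v\},\qquad W(t)=\int_0^1w_{J(t,v)}\,dv. \tag{2}$$

The function $W$ is nondecreasing. The reward $W(R(x))$ is unchanged by strictly increasing transformations of $R$.

Let $U_1<\dots<U_m$ be the order statistics of $m$ independent uniform variables on $(0,1)$, with $U_0=0$ and $U_{m+1}=1$. Let $f_w=w_j$ on $(U_j,U_{j+1}]$, and put

$$\Delta_w=\frac{\int_0^qf_w}{\int_0^1f_w}-\alpha. \tag{3}$$

**Proposition 1.** On every instance admitting $q$, the error of the reward (2) has the law of $\Delta_w$.

*Proof.* Arrange the score groups from best to worst along $(0,1]$, giving a group of size $k$ an interval of length $k/N$. If $Y_i$ lies in the group with interval $(l,l']$, place it at $l+\nu_i(l'-l)$. These positions are independent and uniform. By (2), the total reward of that group is $N\int_l^{l'}f_w$. The groups in $T_q$ fill $(0,q]$. □

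### 3.3 The three-level reward

Choose a half-width $h$ with $1\le h\le n/4$, and set

$$a=\lceil mq-h\rceil,\quad b=\lfloor mq+h\rfloor+1,\quad s=\frac{b-a}{m+1},\quad g=\frac{\alpha-q}{(1-\alpha)(q-\alpha s)}.$$

Then $1\le a<b\le m$ and $s\le3h/m\le3q/4$, so $g>0$. The *three-level reward* uses the weights

$$w_j=1+g\big(\alpha\,\mathbb 1\{j<a\}+(1-\alpha)\,\mathbb 1\{j<b\}\big). \tag{4}$$

Its log range is at most $\log(1+g)\le\log\frac{4}{(1-\alpha)q}$. For comparison, the range parameter $\lambda$ of RC-GFN is of order $1/q$.

**Proposition 2.** Let $S=U_b-U_a$ and $Z=\int_0^1f_w=1+g(\alpha U_a+(1-\alpha)U_b)$. Then

$$\Delta_w=-\frac gZ\Big[\alpha(1-\alpha)(S-s)+\alpha(U_a-q)_++(1-\alpha)(q-U_b)_+\Big]. \tag{5}$$

*Proof.* We have $\int_0^qf_w=q+g\alpha\min(U_a,q)+g(1-\alpha)\min(U_b,q)$. Substitute $\min(U_a,q)=U_a-(U_a-q)_+$ and $\min(U_b,q)=q-(q-U_b)_+$, and subtract $\alpha Z$. This gives

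$$Z\Delta_w=q-\alpha+g(1-\alpha)(q-\alpha S)-g\alpha(U_a-q)_+-g(1-\alpha)(q-U_b)_+.$$

Now use $g(1-\alpha)(q-\alpha s)=\alpha-q$. □

When the two steps bracket $q$, only the centered spacing $S-s$ remains in the brackets of (5).

### 3.4 Finite-reference accuracy

**Theorem 3.** On every instance admitting $q$, the three-level reward has the following properties.

(a) Let $\delta\in(0,1)$, $L=\log(4/\delta)$ and $n\ge36L$. With $h=\frac32\sqrt{nL}$,

$$\Pr\big(|\Delta|>3(L/n)^{3/4}\big)\le\delta.$$

(b) Let the request have margin $\kappa$. With $h=\sqrt{n\log n}$, as $n\to\infty$,

$$\mathbb E\Delta^2\le(2+o(1))\,\Gamma^2\,n^{-3/2}\sqrt{\log n}.$$

Appendix A.2 gives the proof.

### 3.5 Algorithm

**Algorithm 1** Three-level calibration

**Input** request $(q,\alpha)$, tolerance $\varepsilon$, failure probability $\delta$

1. Put $L=\log(4/\delta)$. Take the least $m$ with $n\ge L\max\{36,(3/\varepsilon)^{4/3}\}$, and put $h=\frac32\sqrt{nL}$.
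2. Draw the pairs $(Y_i,\nu_i)$, evaluate their scores, and freeze them.
3. Form $W$ from (2) and (4).
4. Train a GFlowNet with terminal reward $W\circ R$.

## 4 Lower Bounds

### 4.1 One request

Let $m^*(\varepsilon,\delta)$ be the least budget for which some procedure has $\Pr(|\Delta|>\varepsilon)\le\delta$ on every instance admitting $q$.

**Theorem 4.** Let the request have margin $\kappa$.

(a) For $\varepsilon,\delta\in(0,c]$,

$$c\,\frac{\log(1/\delta)}{q\,\varepsilon^{4/3}}\le m^*(\varepsilon,\delta)\le C\,\frac{\log(1/\delta)}{q\,\varepsilon^{4/3}}.$$

(b) As $n\to\infty$, with the infimum over procedures with budget $m$ and the supremum over instances admitting $q$,

$$\inf\,\sup\,\mathbb E\Delta^2=(2+o(1))\,\Gamma^2\,\frac{\sqrt{\log n}}{n^{3/2}}.$$

Both lower bounds hold already for instances without ties.

The proof shows that an intermediate level is unavoidable. Let $K$ be the number of reference points in $T_q$. The procedure does not know $K$, so it must be nearly unbiased for all plausible values. Being nearly unbiased at two values $d$ apart forces the $d$ weights between them to differ, on average, from the levels on either side. Those weights multiply random spacings and contribute variance about $\Gamma^2d/n^2$. For mean-square error the plausible values span about $2\sqrt{n\log n}$, which gives the constant in (b). Appendices A.3 to A.5 contain the argument.

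### 4.2 Two requests and graded rewards

**Theorem 5.** Let $(q_1,\alpha_1)$ and $(q_2,\alpha_2)$ have margin $\kappa$, with $\kappa q_2\le q_1\le(1-\kappa)q_2$, and let $\varepsilon,\delta\in(0,c]$. Suppose a procedure makes both errors at most $\varepsilon$ with probability at least $1-\delta$, on every tie-free instance admitting $q_1$ and $q_2$. Then

$$m\ge c\,\frac{\log(1/\delta)}{q_2\,\varepsilon^2}.$$

A budget of this order suffices whenever $\frac{\alpha_1}{q_1}\ge\frac{\alpha_2-\alpha_1}{q_2-q_1}\ge\frac{1-\alpha_2}{1-q_2}$.

For rational $\lambda\ge4$, the requests $q_i=i/\lambda$ and $\alpha_i=H_\lambda(q_i)$ satisfy these conditions with $\kappa=0.1$. Matching the population target of RC-GFN on just these two sets therefore costs order $\lambda\varepsilon^{-2}\log(1/\delta)$ evaluations.

Even for one request, the fast rate requires nearly constant weights on the top set. Let $\mathrm{cv}_k(w)$ be the standard deviation of the list $w_0,\dots,w_k$ divided by its mean.

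**Proposition 6.** Let the request have margin $\kappa$ and let $n\ge C$. For all weights $w$ there is a $k$ with $|k-mq|\le2\sqrt n$ such that

$$\mathbb E\Delta_w^2\ge\frac cn\min\{1,\mathrm{cv}_k(w)^2\}.$$

RC-GFN with a uniform reference and $H_\lambda(q)=\alpha$ has $\mathbb E\Delta^2\ge c/n$ on all sufficiently large tie-free instances admitting $q$.

Appendix A.6 proves both results.

## 5 Discussion

Some restriction on the reward is needed for a lower bound. On a tie-free instance, a nonmonotone reward could put mass near $\alpha$ on the best evaluated object and near $1-\alpha$ on the worst. It would meet the request with high probability while sampling essentially two objects. Monotonicity excludes this.

Our hard instances have $N$ large relative to $m$, and their scores are assigned without regard to the structure of the objects. The lower bounds leave room for gains on small spaces or from a known score model. They also concern a reward that is frozen after $m$ evaluations.

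A trained policy with terminating distribution $P_F^\top$ satisfies

$$|P_F^\top(T_q)-\alpha|\le\mathrm{TV}(P_F^\top,p_W)+|\Delta|.$$

We improve only the second term. In the downstream experiments of Anonymous (2026), fitting error exceeds reference error. The three-level reward has a smaller log range when $q$ is small, but it gives no graded signal far from the boundary. We have not tested how these properties affect training.

## 6 Conclusion

For monotone rewards and requests with a fixed margin, the worst-case cost of calibrating one top quantile is of order $q^{-1}\varepsilon^{-4/3}\log(1/\delta)$. The three-level reward attains this order and the exact asymptotic minimax mean-square error. The $\varepsilon^{-2}$ cost of RC-GFN is necessary for reproducing its exponential profile, but a single request does not require it.

## References

Anonymous. Range-Calibrated GFlowNets. Submission to ICLR 2027, 2026.

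R. B. Ash. *Information Theory*. Interscience, 1965.

R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37, 1966.

A. Balashankar et al. InfAlign: Inference-aware language model alignment. arXiv:2412.19792, 2024.

E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.

T. Blickle and L. Thiele. A comparison of selection schemes used in evolutionary algorithms. *Evolutionary Computation*, 4, 1996.

S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

J. Correa, P. Dütting, F. Fischer, and K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. *EC*, 2019.

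I. Diakonikolas, D. M. Kane, and S. Liu. Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154, 2023.

E. D. Gluskin and S. Kwapień. Tail and moment estimates for sums of independent random variables with logarithmically concave tails. *Studia Mathematica*, 114, 1995.

J. Kiefer. On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics*, 38, 1967.

S. Matrenok, S. Moalla, and C. Gulcehre. Quantile reward policy optimization: Alignment with pointwise regression and exact partition functions. *NeurIPS*, 2025.

S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32, 1985.

F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30, 1930.

L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139, 2009.

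S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.

H. D. Smith, N. L. Diamant, and B. L. Trippe. Calibrating generative models to distributional constraints. *ICML*, 2026.

S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12, 1941.

## A Theory

### A.1 Setup

Let $K=\#\{1\le j\le m:U_j\le q\}$. It is binomial with mean $mq$ and variance $n$. Note that $n\le\min\{mq,m(1-q)\}$, and that margin $\kappa$ gives $n\ge2\kappa mq$ and $\Gamma\ge\kappa^3$.

We use four standard results.

- **Binomial tails.** If $B$ is binomial with variance at most $\sigma^2$, each of its tails at distance $y$ from the mean has probability at most $\exp(-y^2/(2\sigma^2+2y/3))$. The lower tail also has probability at most $\exp(-y^2/(2\mathbb EB))$.
- **Binomial coefficients** (Ash, 1965, Lemma 4.7.1). For $0<k<m$, $\binom mk(k/m)^k(1-k/m)^{m-k}\ge(8k(1-k/m))^{-1/2}$.
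- **Moment comparison** (a consequence of Borell's lemma; Brazitikos et al., 2014, Theorem 2.4.6). A linear function $D$ of a log-concave random vector satisfies $\|D\|_{2r}\le C\|D\|_r$ for all $r\ge1$, with $C$ absolute.
- **Ramsey's theorem** (Ramsey, 1930). For any finite coloring of the $k$-subsets of an infinite set, some infinite subset has all its $k$-subsets of one color.

We also use a bound on normalization. If $f,f'\ge0$ have positive integrals, their normalized versions are within total variation

$$\|f-f'\|_1/\|f\|_1. \tag{6}$$

**Lemma A.1 (Binomial windows).** Let $n\ge4$ and $\sqrt n\le\ell\le n/2$. Each of the events $\pm(K-mq)\in[\ell-\sqrt n,\ell]$ has probability at least $\frac17\exp(-\ell^2/(2(n-\ell)))$.

*Proof.* If $|mt-mq|\le\ell$, then $|mt(1-t)-n|\le\ell$. The Bernoulli divergence $D_{\rm KL}(t\|q)$ has second derivative $1/(t(1-t))$ in $t$. For $|k-mq|\le\ell$, Taylor's theorem therefore gives $mD_{\rm KL}(k/m\|q)\le\ell^2/(2(n-\ell))$. The bound on binomial coefficients yields

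$$\Pr(K=k)\ge(12n)^{-1/2}e^{-\ell^2/(2(n-\ell))}.$$

Each window contains at least $\sqrt n/2$ integers. □

### A.2 Accuracy of the three-level reward

*Proof of Theorem 3.* By Proposition 1 it suffices to bound $\Delta_w$. Put $d=b-a\le2h+1$. The spacing $S$ has the law of $U_d$, with mean $s$ and variance at most $d/m^2$. We repeatedly use $\Pr(U_j\le t)=\Pr(\mathrm{Bin}(m,t)\ge j)$.

(a) The assumption $n\ge36L$ gives $1\le h\le n/4$. The event $|K-mq|\le h$ implies $U_a\le q<U_b$. It fails with probability at most $2\exp(-h^2/(2n+2h/3))\le2e^{-L}$.

Since $d-1\le ms\le d$, the binomial tail bounds give

$$\Pr(|S-s|>x/m)\le2\exp\Big(-\frac{x^2}{2(d+x)}\Big).$$

Take $x=3n^{1/4}L^{3/4}$. Then $d\le3.2\sqrt{nL}$, $x\le1.3\sqrt{nL}$ and $x^2=9L\sqrt{nL}$. This probability is therefore at most $2e^{-L}$.

Outside the two failure events, $Z\ge g(1-\alpha)q$, and (5) gives

$$|\Delta_w|\le\frac{\alpha x}{mq}\le3(L/n)^{3/4}.$$

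The total failure probability is at most $4e^{-L}=\delta$.

(b) The event $U_a\ge q(1-n^{-1/4})$ fails with probability at most $e^{-c\sqrt n}$, by the binomial tail bound. On this event, since $s/q\to0$,

$$\frac Zg\ge\frac1g+U_a\ge(1-o(1))\Big(\frac{(1-\alpha)q}{\alpha-q}+q\Big)=(1-o(1))\frac{n}{m(\alpha-q)}. \tag{7}$$

Next put $\psi(y)=y^2/(2n+3y)$. For $x\ge0$, each of the events $U_a>q+x/m$ and $U_b<q-x/m$ requires a binomial variable of variance at most $n+x$ to deviate by at least $h+x$. Each therefore has probability at most $e^{-\psi(h+x)}$.

The ratio $\psi(y)/y$ is increasing, so $\psi(h+x)\ge\psi(h)(1+x/h)$. Also $\psi(h)=\frac12\log n-o(1)$. Hence

$$m^2\,\mathbb E(U_a-q)_+^2\le\int_0^\infty2x\,e^{-\psi(h+x)}dx\le\frac{2h^2e^{-\psi(h)}}{\psi(h)^2}=O\Big(\frac{\sqrt n}{\log n}\Big)=o(h).$$

The same bound holds for $(q-U_b)_+$. Combining (5), (7), $|\Delta_w|\le1$ and Minkowski's inequality gives $\|\Delta_w\|_2\le(1+o(1))\Gamma\sqrt{2h}/n$. □

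### A.3 Reduction to rank weights

In this subsection there are one or two requests, each with margin $\kappa$. The symbols $|\Delta|$ and $|\Delta_w|$ denote the largest absolute error among them.

**Lemma A.2 (Reduction).** Let $\varphi:[0,1]\to[0,1]$ be nondecreasing, Lipschitz, and constant on $[\kappa/2,1]$. Every procedure with budget $m$ satisfies

$$\sup\ \mathbb E\varphi(|\Delta|)\ge\inf_w\mathbb E\varphi(|\Delta_w|).$$

The supremum is over tie-free instances admitting the requested quantiles, and the infimum is over $w_0\ge\dots\ge w_m>0$.

*Proof.* Fix a large $N$ for which the requested top sets have integer size, and fix $\mathcal X$ of that size. In this proof, $o(1)$ refers to $N\to\infty$ with $m$, $\varphi$ and the requests fixed. We may assume that the procedure evaluates exactly $m$ distinct objects.

*Removing adaptivity.* Given a set $\Omega$ of $N$ integers, assign them to $\mathcal X$ by a uniformly random bijection. Whatever objects the procedure chooses, it sees a uniformly random $m$-subset $y\subset\Omega$ in a uniformly random order, independently of its random seed. Absorb the order into the seed. The output is then a random function $W_y$, defined for every $m$-set $y$ of integers, whose law given $y$ does not depend on $\Omega$. The error depends only on $W_y$ and $\Omega$. It suffices to find one $\Omega$ with large average loss.

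Let $I=\{i_1<\dots<i_m\}$ be the positions of $y$ in $\Omega$, counted from the best. This is a uniformly random $m$-subset of $\{1,\dots,N\}$. Write $\Delta_w(I)$ for (3) with $U_j$ replaced by $i_j/N$. The set $y$ divides the other integers into cells $0,\dots,m$, numbered from the top.

*Choosing the scores.* Consider the following finitely many $[0,1]$-valued functions.

1. For each $j$, the value $\mathbb E[W_y(t)/W_y(t')]$, where $t<t'$ lie in cell $j$. This is a function of the $(m+2)$-set $y\cup\{t,t'\}$.
2. For each possible $I$, the value $\mathbb E\varphi(|\Delta_w(I)|)$, where $w_j=W_y(t_j)$ and $t_j$ lies in cell $j$. This is a function of the $(2m+1)$-set $y\cup\{t_0,\dots,t_m\}$.

Round their values to multiples of $N^{-4}$ and apply Ramsey's theorem to each in turn. We obtain an infinite set $\mathcal H\subset\mathbb N$ on which each function varies by at most $N^{-4}$. Let $\Omega$ be any $N$ elements of $\mathcal H$.

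*Flatness within cells.* With probability $1-o(1)$, every cell contains at least three elements of $\Omega$, and $i_1>\sqrt N+1$. Fix such an $I$. Write $W=W_y$, normalized so that $\sum_{t\in\Omega}W(t)=1$.

In a given cell, let $t<t'<t''$ be the lowest, second highest and highest elements of $\Omega$. Put $u=W(t)/W(t')$ and $v=W(t')/W(t'')$. By the first family of functions, the means of $u$, $v$ and $uv$ differ by at most $N^{-4}$. Therefore

$$\mathbb E\,v(1-u)\le N^{-4},\qquad\mathbb E\,v(1-v)\le\mathbb E\big[u(1-v)+v(1-u)\big]\le2N^{-4}.$$

Note that $W(t')-W(t)\le v(1-u)$. By Markov's inequality, outside an event of probability $(m+3)N^{-2}$, two statements hold. Every cell has $W(t')-W(t)\le N^{-2}$, and the top cell has $\min\{v,1-v\}\le2N^{-2}$.

Let $w_j$ be the value of $W$ at the lowest element of $\Omega$ in cell $j$. There are two cases for the top cell.

If $v\le2N^{-2}$, the best object has mass at least $1-2/N$. Then $|\Delta|\ge\kappa/2$, so the loss takes its maximum value.

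Otherwise $W(t'')-W(t')\le2N^{-2}$ in the top cell. Compare $W$ with the vector that gives position $i$ the weight $w_j$, where $j=\#\{l:i_l<i\}$. They differ by at most $3N^{-2}$ at each position, except possibly at the $m$ reference positions and at the best positions of cells $1,\dots,m$. At those positions both values lie in $(0,w_0]$, and $w_0\le1/(i_1-1)\le N^{-1/2}$. By (6), each error differs from the corresponding $\Delta_w(I)$ by at most $3/N+2m/\sqrt N$.

In both cases, $\varphi(|\Delta|)\ge\varphi(|\Delta_w(I)|)-o(1)$.

*Removing the dependence on $I$.* By the second family of functions, we may replace $w$ by the random weights generated from one fixed $(2m+1)$-subset of $\mathcal H$. This changes the expected loss given $I$ by at most $N^{-4}$. The new weights are independent of $I$, so the average loss is at least

$$\inf_w\mathbb E\varphi(|\Delta_w(I)|)-o(1).$$

Finally, couple $I$ so that $i_j=\lceil NU_j\rceil$ with probability $1-o(1)$. Moving each breakpoint by at most $1/N$ changes $f_w$ by at most $w_0/N$ in $L^1$, because its jumps sum to at most $w_0$. Since $\int f_w\ge w_0U_1$, (6) shows that each error changes by at most $1/(NU_1)$, uniformly in $w$. Let $N\to\infty$. □

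### A.4 Conditioning on the number of top reference points

Fix weights $w$ and a request with margin $\kappa$. Put

$$Z_+=\int_0^qf_w,\quad Z_-=\int_q^1f_w,\quad Z=Z_++Z_-,\quad D=Z\Delta_w=(1-\alpha)Z_+-\alpha Z_-.$$

Given $K=k$,

$$Z_+=q\sum_{j=0}^kw_j\xi_j,\qquad Z_-=(1-q)\sum_{j=k}^mw_j\xi_j',$$

where $\xi$ and $\xi'$ are independent and uniform on their simplices. Let $A_k$ be the mean of $w_0,\dots,w_k$, and let $B_k$ be the mean of $w_k,\dots,w_m$. The conditional means of $Z$ and $D$ are

$$z_k=qA_k+(1-q)B_k,\qquad M_k=(1-\alpha)qA_k-\alpha(1-q)B_k.$$

Equivalently,

$$qA_k=\alpha z_k+M_k,\qquad(1-q)B_k=(1-\alpha)z_k-M_k. \tag{8}$$

The conditional variance of $D$ is $V_k=V_k^++V_k^-$, where

$$V_k^+=\frac{(1-\alpha)^2q^2\sum_{j\le k}(w_j-A_k)^2}{(k+1)(k+2)},\qquad V_k^-=\frac{\alpha^2(1-q)^2\sum_{j\ge k}(w_j-B_k)^2}{(m-k+1)(m-k+2)}. \tag{9}$$

Define the truncated conditional risk $e_k=\mathbb E[\min\{\Delta_w^2,\kappa^2/4\}\mid K=k]$.

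**Lemma A.3 (Small error forces small bias and variance).**

(a) If $e_k\le c$, then $M_k^2+V_k\le(1+Ce_k^{1/8})z_k^2e_k$.

(b) There is a constant $C_0$ with the following property. Let $\varepsilon\le c$, and let $r$ be an integer with $2\le r\le\min\{k,m-k\}$. If $\Pr(|\Delta_w|>\varepsilon\mid K=k)\le e^{-C_0r}$, then $|M_k|\le2\varepsilon z_k$ and $rV_k\le C\varepsilon^2z_k^2$.

*Proof.* All probabilities and norms are conditional on $K=k$. For $r\ge2$, independence and Jensen's inequality give

$$\max\big\{(1-\alpha)\|Z_+-\mathbb EZ_+\|_r,\ \alpha\|Z_--\mathbb EZ_-\|_r\big\}\le\|D-M_k\|_r\le2\|D\|_r. \tag{10}$$

In particular, $\|Z-z_k\|_r\le C\|D\|_r$. For any $\varepsilon>0$ we have the pointwise bound

$$|D|\le z_k\min\{|\Delta_w|,\varepsilon\}+\varepsilon|Z-z_k|+|D|\,\mathbb 1\{|\Delta_w|>\varepsilon\}.$$

Write $\pi=\Pr(|\Delta_w|>\varepsilon)$. The vector $(\xi,\xi')$ is uniform on a convex set and hence log-concave. By Cauchy–Schwarz and moment comparison, the last term has norm at most $C\pi^{1/(2r)}\|D\|_r$. Thus

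$$\big(1-C\varepsilon-C\pi^{1/(2r)}\big)\|D\|_r\le z_k\big\|\min\{|\Delta_w|,\varepsilon\}\big\|_r. \tag{11}$$

For (a), the case $e_k=0$ is immediate. Otherwise take $r=2$ and $\varepsilon=e_k^{1/4}\le\kappa/2$. Markov's inequality gives $\pi\le e_k^{1/2}$, and (11) proves the claim.

For (b), choose $C_0$ large enough that (11) gives $\|D\|_r\le2\varepsilon z_k$. This bounds $|M_k|$. It remains to prove $\|D\|_r\ge c\sqrt{rV_k}$, a Gaussian-type moment bound in the spirit of Gluskin & Kwapień (1995).

Let $\zeta$ be uniform on a simplex with $l\ge r$ coordinates, and let $\sum_jt_j=0$. Write $\zeta_j=E_j/G$, where the $E_j$ are independent standard exponentials and $G=\sum_jE_j$. The variable $G$ is independent of $\zeta$, and $\|G\|_r\le l+r\le2l$.

The difference of two independent standard exponentials has the law of $\sqrt{2E_j}\,\gamma_j$, with $\gamma_j$ an independent standard normal. Symmetrization, followed by Jensen's inequality over the $E_j$, gives

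$$4l\,\Big\|\sum_jt_j\zeta_j\Big\|_r\ge2\Big\|\sum_jt_jE_j\Big\|_r\ge\mathbb E\sqrt{2E_1}\;\Big\|\sum_jt_j\gamma_j\Big\|_r\ge c\sqrt r\,\Big(\sum_jt_j^2\Big)^{1/2}.$$

The variance of $\sum_jt_j\zeta_j$ is $\sum_jt_j^2/(l(l+1))$. Its $r$-norm is therefore at least $c\sqrt r$ times its standard deviation. Apply this to $Z_+-\mathbb EZ_+$ and $Z_--\mathbb EZ_-$, and use (10). □

The next lemma is the source of the exponent and the constant in Theorem 4.

**Lemma A.4 (Small bias at two counts forces variance).** Let $k$ and $k+d$ be distinct integers within $\tau n$ of $mq$. Suppose that $|M_k|\le\rho z_k$ and $|M_{k+d}|\le\rho z_{k+d}$, and that $\omega:=\tau+\rho n/|d|\le c$. Then

$$(1-C\omega)\,\Gamma^2z_k^2\,\frac{|d|}{n^2}\le\begin{cases}V_k^-,&d>0,\\V_k^+,&d<0.\end{cases}$$

*Proof.* Since $1\le|d|\le2\tau n$, both $1/n$ and $\rho$ are $O(\omega)$. Scale $w$ so that $z_k=1$, and write $A=A_k$ and $B=B_k$. Equation (8) gives

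$$A=\frac\alpha q(1+O(\rho)),\qquad B=\frac{1-\alpha}{1-q}(1+O(\rho)),\qquad A-B=\frac{(\alpha-q)m}{n}(1+O(\rho)).$$

Applying (8) at $k+d$ as well gives $\theta:=(A_{k+d}/A)/(B_{k+d}/B)=1+O(\rho)$.

Suppose $d>0$. Put $x_j=w_j-B$, $\Sigma_1=\sum_{j=k+1}^{k+d}x_j$ and $\Sigma_2=\sum_{j=k}^{k+d-1}x_j$. Also put

$$P=(k+d+1)A=m\alpha(1+O(\omega)),\qquad Q=(m-k-d+1)B=m(1-\alpha)(1+O(\omega)).$$

Updating the two means gives the exact identities

$$\frac{A_{k+d}}A=1+\frac{\Sigma_1-d(A-B)}P,\qquad\frac{B_{k+d}}B=1-\frac{\Sigma_2}Q.$$

By the definition of $\theta$,

$$\frac{\Sigma_1}P+\theta\frac{\Sigma_2}Q=\frac{d(A-B)}P+\theta-1=\frac{d(\alpha-q)}{n\alpha}(1+O(\omega)). \tag{12}$$

The last step uses $\rho\le\omega d/n$.

Let $\sigma^2=\sum_{j\ge k}x_j^2$. Cauchy–Schwarz gives $|\Sigma_1|,|\Sigma_2|\le\sigma\sqrt d$. The left side of (12) therefore has absolute value at most $(1+O(\omega))\sigma\sqrt d/(m\alpha(1-\alpha))$. Hence

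$$\sigma\ge(1-O(\omega))(1-\alpha)\,|\alpha-q|\,\frac{m\sqrt d}n.$$

By (9), $V_k^-=(1+O(\omega))\alpha^2\sigma^2/m^2$, which proves the claim for $d>0$.

This argument used only $\kappa\le\alpha\le1-\kappa$ and $|\alpha-q|\ge\kappa$, and it did not use monotonicity of $w$. The substitution $(w_j,q,\alpha,k)\mapsto(w_{m-j},1-q,1-\alpha,m-k)$ preserves these conditions, together with $n$, $z_k$, $|M_k|$ and $\Gamma^2$. It exchanges $V_k^+$ and $V_k^-$, which gives the case $d<0$. □

### A.5 Optimality for one request

*Proof of Theorem 4.* The upper bounds follow from Theorem 3.

(a) We first show that there are constants $c_1,C_1$ such that, for all weights $w$ and all integers $2\le r\le c_1n$,

$$\Pr\big(|\Delta_w|>c_1(r/n)^{3/4}\big)\ge e^{-C_1r}. \tag{13}$$

Take $C_1=C_0+10$ and $\varepsilon=c_1(r/n)^{3/4}$, and suppose that (13) fails. Consider the two windows to the right of $mq$ given by Lemma A.1 with $\ell=\sqrt n$ and $\ell=3\sqrt{nr}$. Each has probability at least $e^{-9r}/7\ge e^{-10r}$. Each therefore contains a count at which the conditional failure probability is at most $e^{-C_0r}$.

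Call these counts $k$ and $k+d$, so that $\sqrt{nr}\le d\le3\sqrt{nr}$. For small $c_1$, Lemma A.3(b) applies at both. Lemma A.4 then applies with $\rho=2\varepsilon$ and $\omega\le3\sqrt{r/n}+2c_1(r/n)^{1/4}$. Together they give

$$\frac{\Gamma^2\sqrt{nr}}{2n^2}\le\frac{V_k}{z_k^2}\le\frac{C\varepsilon^2}r=Cc_1^2\frac{\sqrt{nr}}{n^2}.$$

This is impossible for small $c_1$, which proves (13).

Now let $\varepsilon$ and $\delta$ be small, and put

$$r=\Big\lfloor\frac{\log(1/(3\delta))}{C_1}\Big\rfloor,\qquad m_1=\Big\lfloor\frac{r\,(c_1/(2\varepsilon))^{4/3}}{q(1-q)}\Big\rfloor.$$

At budget $m_1$ we have $2\le r\le c_1n$ and $c_1(r/n)^{3/4}\ge2\varepsilon$. By (13), all weights satisfy $\Pr(|\Delta_w|>2\varepsilon)\ge3\delta$.

Apply Lemma A.2 with $\varphi$ equal to $0$ on $[0,\varepsilon]$, equal to $1$ on $[2\varepsilon,1]$, and linear in between. Every procedure with budget $m_1$ then has $\Pr(|\Delta|>\varepsilon)>\delta$ on some tie-free instance. A procedure with a smaller budget is also a procedure with budget $m_1$. Hence $m^*(\varepsilon,\delta)>m_1\ge c\log(1/\delta)/(q\varepsilon^{4/3})$.

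(b) By Lemma A.2, it suffices to bound $\mathcal E=\mathbb E\min\{\Delta_w^2,\kappa^2/4\}=\mathbb Ee_K$ from below, uniformly in $w$. We may assume $\mathcal E\le3\Gamma^2n^{-3/2}\sqrt{\log n}$.

By Chebyshev's inequality, $|K-mq|\le\sqrt n(\log n)^{1/4}$ with probability $1-o(1)$. Some $k$ in this range therefore has $e_k\le(1+o(1))\mathcal E$.

Fix $\eta\in(0,1)$ and put $\ell=(1-\eta)\sqrt{n\log n}$. Both windows of Lemma A.1 have probability at least $n^{-(1-\eta)^2/2-o(1)}$. They contain counts $k_-<k<k_+$ with

$$e_{k_\pm}\le n^{-3/2+(1-\eta)^2/2+o(1)}=o(1/n),\qquad|k_\pm-k|=(1+o(1))\ell.$$

By Lemma A.3(a), the bias condition of Lemma A.4 holds at all three counts with $\rho=o(n^{-1/2})$. Thus $\omega=o(1)$ for both pairs $(k,k_\pm)$. One pair bounds $V_k^-$ and the other bounds $V_k^+$. Adding the two bounds and applying Lemma A.3(a) at $k$ gives

$$(2-o(1))\,\Gamma^2\frac\ell{n^2}\le\frac{V_k}{z_k^2}\le(1+o(1))\,\mathcal E.$$

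Let $n\to\infty$ and then $\eta\to0$. □

### A.6 Two requests and graded rewards

*Proof of Theorem 5.* Put $n_i=mq_i(1-q_i)$ and $n=n_2$. Both $n_1$ and $n_2$ are of order $mq_2$. Write $|\Delta_w|$ for the larger absolute error. We claim that there are constants $c_2,C_2$ such that, for all weights and all integers $2\le r\le c_2n$,

$$\Pr\big(|\Delta_w|>c_2\sqrt{r/n}\big)\ge e^{-C_2r}. \tag{14}$$

Take $C_2=C_0+1$ and $\varepsilon=c_2\sqrt{r/n}$, and suppose that (14) fails. For request $i$, the count lies within $2\sqrt{n_i}$ of $mq_i$ with probability at least $3/4$. Some count $k_i$ in this range therefore satisfies the hypothesis of Lemma A.3(b) for that request.

Scale $w$ to have mean one. Then

$$m+1=(k+1)A_k+(m-k+1)B_k-w_k,\qquad B_k\le w_k\le A_k.$$

It follows that $z_{k_i}=1+O(n^{-1/2})$ for request $i$. Monotonicity gives $B_{k_1}\le1$. For small $c_2$, equation (8) gives

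$$q_2A_{k_2}\ge(\alpha_2-2\varepsilon)z_{k_2}\ge q_2+\kappa/2.$$

Thus $A_{k_2}-B_{k_1}\ge\kappa/(2q_2)$. We also have $k_2-k_1\ge\kappa mq_2/2$.

The weights with indices between $k_1$ and $k_2$ appear in $V_{k_1}^-$ for the first request and in $V_{k_2}^+$ for the second. By Lemma A.3(b) and (9),

$$\frac{C\varepsilon^2}r\ge V_{k_1}^-+V_{k_2}^+\ge\frac c{m^2}\sum_{j=k_1}^{k_2}\big[(w_j-B_{k_1})^2+(w_j-A_{k_2})^2\big]\ge\frac{c(k_2-k_1)}{2m^2}(A_{k_2}-B_{k_1})^2\ge\frac{c'}{n}.$$

This is impossible for small $c_2$, which proves (14). The lower bound on $m$ follows from Lemma A.2 as in Theorem 4(a), with exponent $2$ in place of $4/3$.

For sufficiency, let $f^*$ be the density that takes the three stated ratios as its values on $(0,q_1]$, $(q_1,q_2]$ and $(q_2,1]$. It is nonincreasing, it meets both requests exactly, and its jump at $q_i$ is at most $1/q_i$. Use the same three values as weights, switching at the indices $\lceil mq_i\rceil$. Then

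$$\|f_w-f^*\|_1\le\sum_{i=1}^2\frac{|U_{\lceil mq_i\rceil}-q_i|}{q_i}.$$

When $n\ge C\log(4/\delta)$, the binomial tail bounds make this at most $C\sqrt{\log(4/\delta)/n}$ with probability at least $1-\delta$. Apply (6) and the coupling in Proposition 1. □

*Proof of Proposition 6.* Chebyshev's inequality gives a count $k$ with $|k-mq|\le2\sqrt n$ and $e_k\le\frac43\mathbb E\Delta_w^2$. If $e_k\ge c$, the claim follows. Otherwise Lemma A.3(a) gives $M_k^2+V_k\le2z_k^2e_k$, and (8) gives $qA_k\ge\kappa z_k/2$. By (9),

$$2z_k^2e_k\ge V_k^+=\frac{(1-\alpha)^2(qA_k)^2\,\mathrm{cv}_k(w)^2}{k+2}\ge\frac{c\,z_k^2\,\mathrm{cv}_k(w)^2}n.$$

RC-GFN gives $x$ the weight $w_j=e^{-\lambda j/m}$, where $j=\#\{i:R(Y_i)\ge R(x)\}$. On tie-free instances its error converges in law to $\Delta_w$ as $N\to\infty$, by the breakpoint bound at the end of the proof of Lemma A.2. It remains to bound $\mathrm{cv}_k(w)$ from below.

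Since $\alpha=H_\lambda(q)\le q(1+\lambda)$, we have $\lambda q\ge\kappa$. Put $l=\lceil(k+1)/2\rceil\ge mq/4$, so that $w_{j+l}\le e^{-\kappa/4}w_j$. The pairs $(j,j+l)$ with $0\le j\le k-l$ are disjoint, and their first members carry at least a third of $\sum_{j\le k}w_j$. Hence

$$\sum_{j\le k}|w_j-A_k|\ge\sum_{j=0}^{k-l}(w_j-w_{j+l})\ge\frac{1-e^{-\kappa/4}}3\,(k+1)A_k.$$

Cauchy–Schwarz gives $\mathrm{cv}_k(w)\ge(1-e^{-\kappa/4})/3$. □
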